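\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}{Remark}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\mathrm{osc}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large \bfseries Noisy Monte Carlo on lattices: Arbitrarily small local errors can destroy ergodicity}
\vspace{5mm}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A uniformly ergodic Markov chain stays ergodic when its kernel is changed slightly in total variation. For a sampler that updates every site of a lattice, the natural counterpart would be that a chain which forgets its starting point exponentially fast, uniformly over finite windows, tolerates a small error $\eps$ at every site, whatever the volume. Such a result is known for monotone spin systems. We show that it is false in general, and we determine by how much it can fail. When both chains have finite range, the noisy chain on $\Z^d$ forgets its starting point in a fixed window up to an error $\exp(-\eps^{-1/d+o(1)})$. In every dimension this is attained by a translation invariant sampler with a compact, infinite spin space. The sampler draws exactly from a product measure after two steps, yet its noisy version has several invariant distributions for every $\eps\in(0,1/2]$. On $\Z^4$, ergodicity can be lost with a fixed finite spin space if the update rule varies from site to site, and on tori the mixing time can become exponential in the side length. The examples are non-reversible and their updates are partly deterministic.

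\paragraph{Keywords and Phrases:} Markov chain Monte Carlo; stability of Markov chains; probabilistic cellular automata; rapid mixing.
\end{abstract}

\section{Introduction}

Many Monte Carlo algorithms are designed around a transition kernel $P$ and then run with a cheaper approximation $\hat P$. \citet{AFEB} placed this practice within the stability theory of Markov chains. Their arguments rest on results of \citet{Mitro} and \citet{Ferre}, which give two guarantees when $P$ converges quickly and $\hat P$ is close to $P$:
\begin{enumerate}
\item small bias: the law of the noisy chain stays near that of the ideal chain at all times;
\item inherited ergodicity: the noisy chain has one invariant distribution and converges to it geometrically.
\end{enumerate}
The second guarantee can fail for chains that are only geometrically ergodic \citep{MLR}. For a uniformly ergodic chain it holds as soon as $\|P-\hat P\|$ is small.

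In spatial models this smallness is too much to ask. If a sweep visits $n$ sites and makes an error $\eps$ at each, then $\|P-\hat P\|$ can be $1-(1-\eps)^n$. One would like both guarantees for a fixed $\eps$ on a lattice of any size, assuming only that the ideal chain forgets its starting point exponentially fast in each finite window.

The first guarantee is well understood. \citet{Cubitt} proved that rapid mixing makes local averages stable, uniformly in the volume. \citet{LLS} and \citet{LSZ} bound the bias of the whole distribution for errors up to about $n^{-1/2}$. The second guarantee has been proved under additional structure. It follows from finite-volume coupling conditions such as that of \citet{MS}. \citet{CDR} proved it for attractive (that is, monotone) spin systems in continuous time, with no assumption on the speed of the dynamics other than exponential relaxation. \citet{Montana} ask whether rapid mixing is stable for quantum dynamics and give sufficient conditions. Without additional structure the question is delicate. Errors are rare and far apart, and each one is forgotten locally long before the next occurs nearby.

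In this paper we show that the second guarantee is nevertheless false for general local samplers, and we find the exponent that governs the worst possible failure. Section~\ref{sec:noisy} contains the statements. Theorem~\ref{thm:upper} shows that the noisy chain forgets its starting point locally up to an error $\exp(-\eps^{-1/d+o(1)})$. Theorem~\ref{thm:compact} shows that this much memory can persist forever, for a translation invariant sampler with an infinite spin space that is exact after two steps. Theorem~\ref{thm:finite} destroys ergodicity in four dimensions with a fixed finite spin space and site-dependent rules. We know of no earlier counterexample under a mixing hypothesis that is uniform over windows. The samplers are built in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} lists the cases that they do not cover. Proofs are collected in Appendix~\ref{sec:proofs}.

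\section{Noisy local samplers}
\label{sec:noisy}

The sites are those of $\Z^d$ or of a torus $(\Z/L\Z)^d$, with the supremum distance. Each site carries a spin in a standard Borel space $S$. A \emph{local sampler of range $r$}, or probabilistic cellular automaton, is a kernel
\[
P(x,{\rm d}y)=\bigotimes_v p_v(x,{\rm d}y_v),
\]
where $p_v(x,\cdot)$ depends only on the spins within distance $r$ of $v$. A sweep of a checkerboard Gibbs sampler has this form once the random numbers for the next sweep are stored in the state.

For a finite window $\Lambda$, let $\|\mu-\nu\|_\Lambda$ be the supremum of $|\mu(A)-\nu(A)|$ over events $A$ that depend on the spins in $\Lambda$. We use two hypotheses.
\begin{itemize}
\item {\bf (H1)} $P$ is a local sampler of range $r$ and is \emph{locally uniformly ergodic}: there are $C\geq1$ and $0<\rho<1$ such that, for all $\Lambda$, $x$, $x'$ and $t\geq0$,
\[
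\|\delta_xP^t-\delta_{x'}P^t\|_\Lambda\leq C|\Lambda|\rho^t .
\]
\item {\bf (H2)} $\hat P$ is a local sampler of range $r$, and $\|p_v(x,\cdot)-\hat p_v(x,\cdot)\|\leq\eps$ for all $v$ and $x$.
\end{itemize}
On $n$ sites, {\bf (H1)} gives a mixing time of $O(\log n)$ sweeps. It also says that small windows equilibrate in a time that does not grow with $n$.

\subsection{Theoretical guarantees for noisy local samplers}

\begin{thm}
\label{thm:upper}
Assume {\bf (H1)} and {\bf (H2)}.
\begin{itemize}
\item[(i)] For all $\Lambda$, $x$ and $t$,
\[
\|\delta_xP^t-\delta_x\hat P^t\|_\Lambda\leq \eps\, C|\Lambda|^2\sum_{s\geq0}(2rs+1)^d\rho^s .
\]
\item[(ii)] For each $0<a<1/d$ there is $\eps_0=\eps_0(a,d,r,C,\rho)>0$ with the following property. If $\eps\leq\eps_0$, $\Lambda$ is a cube of side at most $\eps^{-a}$ and $t\geq\eps^{-1/d}$, then for all $x$ and $x'$,
\[
\|\delta_x\hat P^t-\delta_{x'}\hat P^t\|_\Lambda\leq\exp(-\eps^{-a}).
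\]
\end{itemize}
\end{thm}

Part (i) is a discrete-time, classical version of the bound of \citet{Cubitt}, and we include it for comparison. Part (ii) implies that any two invariant distributions of $\hat P$ agree locally to all orders in $\eps$. It is tempting to blame the remainder $\exp(-\eps^{-a})$ on the proof. Our main results show that it cannot be removed.

\subsection{Loss of ergodicity}

In all our examples each spin contains an \emph{error bit}. The ideal sampler $P$ resets it to $0$ at every step. The noisy sampler $\hat P_\eps$ sets it to $1$ with probability $\eps$, independently of everything else, and is otherwise identical to $P$. Thus $\hat P_\eps$ satisfies {\bf (H2)}.

\begin{thm}
\label{thm:compact}
Let $d\geq1$. There are a compact metrisable infinite spin space, a translation invariant Feller local sampler $P$ of range $1$ on $\Z^d$, and a product measure $\pi$, such that
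\[
\delta_xP^2=\pi\qquad\text{for every }x .
\]
For every $\eps\in(0,1/2]$, the noisy sampler $\hat P_\eps$ has two invariant distributions $\mu$ and $\mu'$ with
\[
\|\mu-\mu'\|_{\{0\}}\geq\exp(-K_d\,\eps^{-1/d}),\qquad\text{where } K_d=-2\int_0^\infty\log(1-e^{-z^d})\,{\rm d}z<\infty .
\]
\end{thm}

This sampler satisfies {\bf (H1)} with $C=2$ and $\rho=1/2$. Hence, among all pairs satisfying {\bf (H1)} and {\bf (H2)} with these constants and $r=1$, the largest distance at one site between two invariant distributions of the noisy chain is
\[
\exp\left(-\eps^{-1/d+o(1)}\right)\qquad\text{as }\eps\to0 .
\]
The two distributions in Theorem~\ref{thm:compact} differ in the law of a continuous function of one spin that takes $60$ values. So the failure is also visible in the weak topology.

One might suspect that the effect needs infinitely much information at each site. It does not. The next result uses a finite spin space and a stronger form of {\bf (H1)} that includes boundary conditions. A \emph{box} is a product of finite or infinite intervals, and the sampler is run in a box by holding all spins outside it fixed.
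\begin{itemize}
\item {\bf (H1')} For every box $V$, every configuration outside $V$ and every finite non-empty $\Lambda\subset V$, the law of the spins in $\Lambda$ at any time $t\geq C_0\log(2|\Lambda|)$ does not depend on the initial configuration in $V$.
\end{itemize}
Taking $V=\Z^d$ gives {\bf (H1)} with $C=2$ and $\rho=e^{-1/C_0}$.

\begin{thm}
\label{thm:finite}
There are a finite set $S$ and positive constants $r$, $C_0$, $c$ and $h_0$ for which the following hold. All the samplers have spin space $S$ and range $r$, and their rules depend on the site.
\begin{itemize}
\item[(i)] For each integer $h\geq h_0$ there is a sampler $P$ on $\Z^4$ that satisfies {\bf (H1')} and has period $\Pi_h=O(h\log h)$ in every direction, such that $\hat P_\eps$ has more than one invariant distribution for all $\eps\in[1/h,1/2]$.
\item[(ii)] Run this sampler on a torus whose side $L$ is a multiple of $\Pi_h$. Then $P$ satisfies {\bf (H1)} with $C=2$ and $\rho=e^{-1/C_0}$, and it is exactly stationary at all times $t\geq C_0\log h$, from any start. For $\eps\in[1/h,1/2]$ there are $x$ and $x'$ with
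\[
\|\delta_x\hat P_\eps^t-\delta_{x'}\hat P_\eps^t\|\geq 3/4\qquad\text{for all }t\leq e^{cL/h}.
\]
\item[(iii)] There is a single, non-periodic, sampler $P$ on $\Z^4$ that satisfies {\bf (H1')}, such that $\hat P_\eps$ has more than one invariant distribution for every $\eps\in(0,1/2]$.
\end{itemize}
\end{thm}

The bound of \citet{Mitro} involves the ergodicity constants of $P$ and not the size of the state space. No tolerance of that kind exists on the lattice, even for translation invariant samplers with finitely many states per site.

\begin{cor}
\label{cor:ti}
For every $\eps\in(0,1/2]$ there is a translation invariant sampler $P$ on $\Z^4$, with a finite spin space that depends on $\eps$, such that $\hat P_\eps$ has more than one invariant distribution and {\bf (H1)} holds with $r$, $C$ and $\rho$ independent of $\eps$.
\end{cor}

\begin{rmk}
\label{rmk:obstacle}
To keep its memory, the noisy chain must behave differently from the ideal chain nearly all the time. The nearest error made at a given step is typically at distance $\eps^{-1/d}$. A sampler cannot wait for news of that error before deciding whether to erase its state, because {\bf (H1)} requires the erasure long before the news could arrive. This is the obstacle that the constructions overcome.
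\end{rmk}

\subsection{Connection with secure computation}

We store a value as a product of elements of a non-abelian group, spread along a path. The ingredients come from complexity theory and cryptography. \citet{MR} showed that products in a finite non-abelian simple group can compute any function, and \citet{Barr} showed that commutators compute conjunctions with short products. \citet{Kil} randomised such products so that they reveal only their value. Repeated re-randomisation of a shared secret goes back to \citet{OY}, and randomised encodings that can be computed in constant depth were developed by \citet{AIK}. For Theorem~\ref{thm:finite} we also use the majority rule of \citet{Toom}.

What we add is a way round Remark~\ref{rmk:obstacle}. We multiply the stored value by a product of local terms, which equals a uniformly random element if a large region contains no error and equals the identity otherwise. No site has to learn which case holds. After randomisation the added terms carry no information of their own, so they can be multiplied together at leisure without violating {\bf (H1)}.

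\section{Examples}
\label{sec:examples}

\subsection{Strings and masks}

Let $G$ be the alternating group $A_5$, which has $60$ elements. A spin consists of \emph{registers} and a \emph{coin}. Each register holds an element of $G$ or of $\Z/2\Z$. The coin is a list of group elements together with the error bit $\xi$. At each step the coin is drawn afresh, its group elements being independent and uniform. The new registers are a deterministic function of the old registers and old coins nearby.

A \emph{string} is a finite sequence of distinct registers of the same type, in which consecutive registers lie at distance at most $1$. Its \emph{value} is the ordered product $g_1\cdots g_n$ of their contents. Which registers form which strings is part of the update rule and is not stored in the state. To \emph{scramble} a string is to replace its contents by
\begin{equation}
\label{eq:scramble}
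\tilde g_i=u_{i-1}^{-1}\,g_i\,u_i,\qquad u_0=u_n=1 .
\end{equation}
Each register owns two entries of the coin at its site. For $0<i<n$, the element $u_i$ is the second entry of register $i$ times the first entry of register $i+1$. Scrambling is local and preserves the value. The next lemma is essentially due to \citet{Kil}.

\begin{lemma}
\label{lem:scramble}
Fix $g_1,\dots,g_n$ and $J\subset\{1,\dots,n\}$. Suppose that the $u_i$ with $0<i<n$ and $\{i,i+1\}\cap J\neq\emptyset$ are independent and uniform. If $J=\{1,\dots,n\}$, then $\tilde g$ is uniform among the sequences with product $g_1\cdots g_n$. Otherwise the $\tilde g_i$, $i\in J$, are independent and uniform.
\end{lemma}

A \emph{letter} is an expression $\tau^\beta$, where $\tau\in G$ is fixed with $\tau^2=1$ and $\beta$ is a variable bit. The following is a form of the construction of \citet{Barr}.

\begin{lemma}
\label{lem:word}
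Let $k\geq n+1$ be a power of two. There is a product of at most $118k^2$ letters, each reading one of the bits $e_1,\dots,e_n$ or one of the $59$ bits $\mathbf{1}\{m=g\}$ with $g\neq1$, that equals
\[
m^{e_1e_2\cdots e_n}\qquad\text{for all }m\in G\text{ and }e_1,\dots,e_n\in\{0,1\}.
\]
\end{lemma}

A string that carries such a product is called a \emph{mask}. The mask is \emph{active} if all the $e_i$ equal $1$. Its value is then $m$, and otherwise its value is the identity.

\subsection{The countdown sampler}
\label{sec:countdown}

This is the sampler of Theorem~\ref{thm:compact}. Write $B_j=\{-j,\dots,j\}^d$. For $q\geq0$, apply Lemma~\ref{lem:word} to the bits $1-\xi_v$, $v\in B_{\lfloor q/2\rfloor}$, and to an entry $m_q$ of the coin at the origin. Place each letter in a register at the site whose coin it reads. Join successive letters by paths of registers holding the identity, so as to obtain a string $W_q$ in $B_{\lfloor q/2\rfloor}$ that starts and ends at the origin. All its registers can be filled in one step, and its value is $m_q$ if there is no error in $B_{\lfloor q/2\rfloor}$ and $1$ otherwise.

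For $n\geq0$ define the string
\[
S_n=(\text{head},\,W_{2n},\,W_{2n-1},\dots,W_n).
\]
The head is one register at the origin. Within $S_n$, the registers of $W_q$ are moved by the coordinatewise projection onto $B_{n-\lceil q/2\rceil}$. This projection fixes the origin and does not increase distances, so $S_n$ is a string. The mask $W_n$ has its original shape in $S_n$, the two oldest masks of $S_{n+1}$ lie at the origin, and all of $S_0$ lies at the origin.

The lattice carries a translate $S_{v,n}$ of $S_n$ for every $v\in\Z^d$ and $n\geq0$, all in separate registers. Each site therefore has one register for each pair $(n,i)$, where $i$ is a position in $S_n$. With its coin, the spin lies in a countable product of finite sets. Algorithm~\ref{alg:countdown} gives the update.

\begin{algorithm}[ht]
\caption{One step of the countdown sampler}
\label{alg:countdown}
\begin{algorithmic}
\For{all $v\in\Z^d$ and $n\geq0$ simultaneously}
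\State Take the contents of $S_{v,n+1}$.
\State Multiply the contents of $W_{2n+2}$ and $W_{2n+1}$, in order, into the head.
\State Move the other masks to their places in $S_{v,n}$.
\State Fill $W_n$ from the current coins, and scramble $S_{v,n}$.
\EndFor
\State Draw new coins, with $\xi_v=0$ under $P$ and $\xi_v\sim\text{Bernoulli}(\eps)$ under $\hat P_\eps$.
\end{algorithmic}
\end{algorithm}

Contents move by at most one site, so the range is $1$. The rule is the same at every site. Each new register depends on finitely many old coordinates, so the sampler is Feller.

\subsection{Masks with finitely many states per site}
\label{sec:round}

With finitely many registers per site, a coin can be read by only a few letters at once. We therefore replace single error bits by parities of many error bits, and we keep these parities scrambled while they are copied to the letters that need them.

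We first describe a \emph{circuit} on $\Z^3$, that is, a local update rule that depends on a step number $s\in\Z$. A step consists of a bounded number of the following operations, carried out in parallel in many places:
\begin{itemize}
\item create a string from constants and nearby coins, or discard a string;
\item copy a string, register by register, to the same or adjacent sites, possibly through a homomorphism;
\item concatenate strings or insert one into another, adding registers that hold the identity where needed;
\item \emph{retract} a string: delete consecutive registers that lie on one site and multiply their contents into the preceding register, provided that what remains is a string.
\end{itemize}
Retraction preserves the value. Every step ends by scrambling all strings and setting all unused registers to the identity.

Fix a large integer $h$. Let $k$ be the least power of two with $k\geq4\log_2h+1$, and put $b=11k$. For large $h$ we have $k+58\leq b\leq h$, and $b^2\geq118k^2$. A \emph{slot} is an $h\times b\times b$ block of sites. We view it as a $b\times b$ \emph{base} with a \emph{column} of $h$ sites over each base cell, the cell being the first site of its column. Order the base cells along a path that starts at a corner and sweeps back and forth through the rows. Assign to them, in this order, the letters of Lemma~\ref{lem:word} with $n=k-1$, padded with letters that have $\tau=1$. Algorithm~\ref{alg:round} builds a mask in $2b$ steps, which we call a \emph{round}. It uses only registers and coins inside the slot.

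\begin{algorithm}[ht]
\caption{One round in a slot}
\label{alg:round}
\begin{algorithmic}
\State {\bf Step $1$.} Create $k+58$ bit strings along the columns over the first row of the base. The first $59$ hold the bits $\mathbf{1}\{m=g\}$ in their first register and zeros elsewhere, where $m$ is an entry of the coin at the corner. Each of the other $k-1$ holds the error bits of its $h$ sites, with $1$ added to the first. Call the values of these last strings $e_1,\dots,e_{k-1}$.
\State {\bf Next $b-1$ steps.} Copy these strings from row to row, until every row has all of them.
\State {\bf Next $b-1$ steps.} Slide copies along each row in both directions, discarding them at the ends. Each column keeps a copy of the string whose value its letter reads.
\State {\bf Step $2b$.} In each column, copy the kept string through the homomorphism $\beta\mapsto\tau^\beta$ of its letter. Join the results into a mask that visits the base cells in order, going up and back down each column, and then retraces its path along the base to the corner. The downward and returning registers hold the identity. Discard all bit strings.
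\end{algorithmic}
\end{algorithm}

The mask has value $m^{e_1\cdots e_{k-1}}$, visits every site of the slot, and has both ends at the corner. With ideal coins it is always active. With noisy coins and $\eps\in[1/h,1/2]$, the $e_i$ are independent and
\begin{equation}
\label{eq:active}
\mathbb{P}(\text{the mask is active})=\left(\frac{1+(1-2\eps)^h}{2}\right)^{k-1}\leq\left(\frac{1+e^{-2}}{2}\right)^{k-1}\leq2^{-(k-1)/2}\leq h^{-2}.
\end{equation}

Once inserted into a longer string, a mask is removed by retraction during the following $h+b^2$ steps. First the top site of every column is vacated at each step, until only the base remains. Then the base cells are vacated one at a time, starting from the last.

\subsection{The majority sampler}
\label{sec:majority}

For each $a=(a_1,a_2)\in\Z^2$ there is a \emph{lane}, with root $(2ha_1,2ha_2,0)$. Relative to the root, its \emph{spine} is a string that runs from $(0,0,0)$ to $(0,0,bh)$ and back. Its slots are
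\[
\{1,\dots,h\}\times\{1,\dots,b\}\times\{(i-1)b+1,\dots,ib\},\qquad i=1,\dots,h .
\]
All slots of all lanes are disjoint. The corner $(1,1,(i-1)b+1)$ of slot $i$ is at distance $1$ from the outward registers of the spine at heights $(i-1)b$ and $(i-1)b+1$, so a mask can be inserted between these two. Each lane has one \emph{main string}, which contains its spine and has both ends at the root.

Define ${\rm Maj}(g_0,g_1,g_2)$ to be $g_1$ if $g_1=g_2$, and $g_0$ otherwise. If two of the arguments equal $g$, the result is $g$. By the theorem of \citet{MR}, every function $G^3\to G$ is a product of constants, variables and inverses of variables. Inverses are not needed here, because $g^{-1}=g^{29}$. Fix such a product for ${\rm Maj}$. The circuit repeats Algorithm~\ref{alg:epoch}, which takes $2bh$ steps and is called an \emph{epoch}.

\begin{algorithm}[ht]
\caption{One epoch in lane $a$}
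\label{alg:epoch}
\begin{algorithmic}
\State {\bf At the first step,} replace the main string by a new spine holding the identity, followed by one piece for each factor in the product for ${\rm Maj}$. A constant gives one register at the root. The three variables refer to lanes $a$, $a+(1,0)$ and $a+(0,1)$. A variable gives a straight path of identity registers to the root of its lane, a copy of the old main string of that lane, and a path back.
\State {\bf For $i=1,\dots,h$,} use the $i$th group of $2b$ steps to run Algorithm~\ref{alg:round} in slot $i$. At its last step, insert the mask into the new spine. Start retracting the mask at the next step.
\State {\bf Meanwhile,} retract the pieces: first their remaining masks, then their spines, then their paths. Multiply what is left at the root into the last register of the new spine.
\end{algorithmic}
\end{algorithm}

The pieces disappear within $(h+b^2)+bh+2h+3$ steps, which is less than $2bh$ for large $h$. At the end of an epoch, a main string thus consists of one spine and at most one mask per slot. Since the product for ${\rm Maj}$ is fixed, the number of registers needed at a site is bounded independently of $h$. So is the range of a step: apart from reading $m$ at distance less than $60$, each operation has range $1$. We shall use three properties of the circuit.

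\medskip
\noindent{\bf (A1)} Every string visits at least $h$ sites.

\noindent{\bf (A2)} At the end of a round the only strings are the main strings, and each has just received a mask that visits every site of a slot.

\noindent{\bf (A3)} The values of the main strings change only by an application of ${\rm Maj}$ at the start of an epoch, or by the insertion of a mask whose value is not $1$.
\medskip

The circuit occupies the slab of $\Z^3$ in which the third coordinate lies between $0$ and $bh$. Repeat it with period $2bh$ in that direction. It is then periodic, in space and in the step number, with period $\Pi_h=2bh$.

Finally we remove the dependence on the step number by adding a dimension. Call $\{s\}\times\Z^3$ the $s$th \emph{slice} of $\Z^4$. The \emph{majority sampler} computes the new registers of slice $s$ by applying step $s$ of the circuit to the old registers and coins of slice $s-1$, and then draws new coins. It is a time-homogeneous local sampler whose spin space and range do not depend on $h$.

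\begin{lemma}
\label{lem:forget}
Run the ideal majority sampler in a box with a fixed configuration outside, or on a torus whose side is a multiple of $\Pi_h$. The law of the spins in a finite window $\Lambda$ at time $t$ does not depend on the initial configuration if $t\geq4b+1$. If $|\Lambda|<h$, this holds for all $t\geq2$.
\end{lemma}

In the noisy sampler active masks are rare, and the majority vote repairs the damage that they do. This follows from a classical result, for which \citet{Gacs} gives a short proof.

\begin{thm}[\citealp{Toom}; \citealp{BS} for the torus]
\label{thm:toom}
There are $\delta_0,c_1>0$ and $N_0$ with the following property. Start from $\eta_0\equiv0$. Let $\eta_{j}(a)$ be the majority of $\eta_{j-1}$ at $a$, $a+(1,0)$ and $a+(0,1)$, except that $\eta_j(a)=1$ if there is a fault at $(j,a)$. Suppose that faults are independent and each has probability at most $\delta_0$. Then $\mathbb{P}(\eta_j(a)=1)\leq1/8$ for all $j$ on $\Z^2$, and for all $j\leq e^{c_1N}$ on $(\Z/N\Z)^2$ when $N\geq N_0$.
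\end{thm}

\section{Conclusion}
\label{sec:conclusion}

For local samplers, the two guarantees of noisy MCMC come apart. Local uniform ergodicity always gives a bias of order $\eps$ in a fixed window. It gives loss of memory only up to $\exp(-\eps^{-1/d+o(1)})$, and for general spin spaces this exponent is sharp. The remainder is negligible for a local average. It matters for statements about the whole field, as Theorem~\ref{thm:finite}(ii) shows. A proof that a noisy sampler mixes rapidly at a fixed error per site must therefore use more about the ideal sampler than the constants in {\bf (H1)} or {\bf (H1')}, for example monotonicity or a local coupling.

The examples were built for the purpose, and their scope is limited in three ways. They run in discrete time and are not reversible, so they say nothing about ordinary Gibbs samplers. Their registers are updated without error, so they do not cover samplers whose transition probabilities are bounded below. And we have not found one translation invariant rule with a finite spin space that is unstable for every $\eps$: Theorem~\ref{thm:compact} uses an infinite spin space, Theorem~\ref{thm:finite} uses site-dependent rules, and in Corollary~\ref{cor:ti} the spin space grows as $\eps$ decreases.

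\appendix
\section{Proofs}
\label{sec:proofs}

\noindent{\it Proof of Theorem~\ref{thm:upper}.}
Write $\osc(f)=\sup f-\inf f$. If $f$ depends on $n$ sites, then {\bf (H2)} and the subadditivity of total variation over products give $|(\hat P-P)f|\leq\eps n\,\osc(f)$. Moreover,
\begin{equation}
\label{eq:telescope}
\hat P^tf-P^tf=\sum_{s=0}^{t-1}\hat P^{t-s-1}(\hat P-P)P^sf .
\end{equation}
If $f$ is the indicator of an event in $\Lambda$, then $P^sf$ depends on at most $|\Lambda|(2rs+1)^d$ sites and has oscillation at most $C|\Lambda|\rho^s$. This proves (i).

For (ii), fix $a'\in(a,1/d)$ and put
\[
\ell=\eps^{-a'},\qquad T=\left\lceil\frac{\log(4C\ell^d)}{\log(1/\rho)}\right\rceil,\qquad n=\lceil2\eps^{-a}\rceil .
\]
Since $T=O(\log(1/\eps))$, for small $\eps$ we have $\eps T\ell^d\leq1/8$, $\eps^{-a}+2rTn\leq\ell$ and $nT\leq\eps^{-1/d}$. Let $f$ depend on a cube of side at most $\ell-2rT$. Then $\osc(P^Tf)\leq\osc(f)/4$ by {\bf (H1)}, and $|\hat P^Tf-P^Tf|\leq\eps T\ell^d\,\osc(f)\leq\osc(f)/8$ by \eqref{eq:telescope}. Hence $\osc(\hat P^Tf)\leq\osc(f)/2$, and $\hat P^Tf$ depends on a cube whose side is larger by $2rT$. Starting from the indicator $f$ of an event in $\Lambda$, we may apply this $n$ times, which gives $\osc(\hat P^{nT}f)\leq2^{-n}\leq\exp(-\eps^{-a})$. Further steps do not increase the oscillation. $\square$

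\medskip
\noindent{\it Proof of Lemma~\ref{lem:scramble}.}
The equations \eqref{eq:scramble} for $i<n$ can be solved successively for $u_1,\dots,u_{n-1}$. So $u\mapsto\tilde g$ is a bijection onto the sequences with the given product, which proves the first claim.

For the second, split $J$ into maximal intervals. An interval $\{p,\dots,q\}$ involves only $u_{p-1},\dots,u_q$, and these sets of variables are disjoint for different intervals. If $q<n$, then for fixed $u_{p-1}$ the map $(u_p,\dots,u_q)\mapsto(\tilde g_p,\dots,\tilde g_q)$ is a bijection. If $q=n$, then $p>1$, and $(u_{p-1},\dots,u_{n-1})\mapsto(\tilde g_p,\dots,\tilde g_n)$ is a bijection, as one sees by solving from the right. $\square$

\medskip
\noindent{\it Proof of Lemma~\ref{lem:word}.}
Every $g\in A_5$ is a product $\tau_1\tau_2$ of two involutions. Indeed $g$ lies in a dihedral subgroup of order $4$, $6$ or $10$, and in the last two cases it can be taken to be a rotation.

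Every $g$ is also a commutator $[x,y]=xyx^{-1}y^{-1}$. If $g$ has odd order, write $g=x^2$ and $x=\tau_1\tau_2$. Then $\tau_1x^{-1}\tau_1=x$, so $g=[x,\tau_1]$. If $g$ is an involution, it is the product of the two other involutions $\tau_1,\tau_2$ of its Klein four-group. These satisfy $\tau_2=y\tau_1y^{-1}$ for a $3$-cycle $y$, so $g=[\tau_1,y]$.

We claim that for every $g$ and every power of two $k$ there is a product of $2k^2$ letters equal to $g^{\beta_1\cdots\beta_k}$. For $k=1$ take $\tau_1^{\beta_1}\tau_2^{\beta_1}$. For the inductive step write $g=[x,y]$, and let $\beta'$ and $\beta''$ be the products of the two halves of the bits. Then $g^{\beta'\beta''}=[x^{\beta'},y^{\beta''}]$. A product of letters is inverted by reversing it, so the number of letters is multiplied by four. This proves the claim.

Apply it to each $g\neq1$, with the bits $\mathbf{1}\{m=g\},e_1,\dots,e_n$, repeating a bit if necessary. Concatenate the $59$ products. Only the one with $g=m$ can differ from the identity, and it equals $m^{e_1\cdots e_n}$. $\square$

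\medskip
\noindent{\it Proof of Theorem~\ref{thm:compact}.}
Let $Y_t(v,n)$ be the value of $S_{v,n}$ at time $t$. Let $m_t(v,n)$ be the entry $m_n$ of the coin at $v$ at time $t$, and let $I_t(v,n)$ be the indicator that all error bits in $v+B_{\lfloor n/2\rfloor}$ vanish at time $t$. By Algorithm~\ref{alg:countdown},
\begin{equation}
\label{eq:recursion}
Y_{t+1}(v,n)=Y_t(v,n+1)\;m_t(v,n)^{I_t(v,n)} .
\end{equation}

Run the ideal sampler from any $x$. At time $1$ the registers are determined by $x$, the coins are fresh, and all error bits vanish. By \eqref{eq:recursion} the values $Y_2(v,n)$ are independent and uniform. Scrambling uses other entries of the coins, so by Lemma~\ref{lem:scramble} all registers at time $2$ are independent and uniform. The coins at time $2$ are fresh. Hence $\delta_xP^2$ is a product measure $\pi$ that does not depend on $x$.

Now run $\hat P_\eps$ from the configuration $x^g$ in which every head holds $g$, all other group elements are $1$ and all error bits are $0$. By \eqref{eq:recursion}, $Y_t(0,0)$ is $g$ times the ordered product of the factors
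\[
m_{t-1-n}(0,n)^{I_{t-1-n}(0,n)},\qquad n=t-1,t-2,\dots,0 .
\]
The first factor is $1$. The others use fresh coins from distinct times, so they are independent. Given the indicators, the product is $1$ if they all vanish and is uniform otherwise. The law of $Y_t(0,0)$ therefore converges to $\alpha\delta_g+(1-\alpha){\rm Unif}(G)$, where
\[
\alpha=\prod_{n\geq0}\left(1-(1-\eps)^{(2\lfloor n/2\rfloor+1)^d}\right).
\]
The function $\phi(z)=-\log(1-e^{-z^d})$ is decreasing and integrable on $(0,\infty)$. Each odd integer occurs twice as $2\lfloor n/2\rfloor+1$, so
\[
-\log\alpha\leq2\sum_{i\geq1}\phi(i\eps^{1/d})\leq2\eps^{-1/d}\int_0^\infty\phi(z)\,{\rm d}z=K_d\,\eps^{-1/d}.
\]

The state space is compact and $\hat P_\eps$ is Feller. So the averages $t^{-1}\sum_{s<t}\delta_{x^g}\hat P_\eps^s$ have a weak limit point $\mu_g$, and $\mu_g$ is invariant. The event $\{Y(0,0)=g\}$ is open and closed and depends only on the spin at the origin. It has probability $\alpha+(1-\alpha)/60$ under $\mu_g$, and $(1-\alpha)/60$ under $\mu_{g'}$ for $g'\neq g$. Thus $\|\mu_g-\mu_{g'}\|_{\{0\}}\geq\alpha$. $\square$

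\medskip
\noindent{\it Proof of Lemma~\ref{lem:forget}.}
Write the box as $I\times B$ with $B\subset\Z^3$. On a torus the argument is the same, with no fixed spins. Slice $s$ at time $t$ is computed from slice $s-1$ at time $t-1$, and so on backwards. We call this sequence a \emph{run} of the circuit. Distinct runs use disjoint sets of fresh coins, so the slices at time $t$ are independent, and it is enough to treat one of them. Its coins at time $t$ are fresh, so only its registers matter.

If $s-t\notin I$, the run entered the box from a fixed slice and never read the initial configuration. Otherwise it lies in $I$ throughout, and each of its last $t-1$ steps uses coins that are fresh at all sites of $B$. Consider such a step, and condition on the contents just before scrambling. An element $u_i$ next to a register in $B$ has at least one fresh uniform factor, which is used nowhere else. So Lemma~\ref{lem:scramble} applies to any set of registers in $B$, independently for different strings.

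Suppose that $|\Lambda|<h$ and $t\geq2$. By {\bf (A1)} the window contains no complete string. After the last step its used registers are independent and uniform and its unused registers hold the identity, whatever the initial configuration.

Suppose that $t\geq4b+1$. The last $t-1$ steps contain a complete round. We claim that at the end of this round all used registers in $B$ are independent and uniform. By {\bf (A2)} they belong to main strings. For a main string that is not contained in $B$, the second part of Lemma~\ref{lem:scramble} applies. If a main string is contained in $B$, then by {\bf (A2)} so is the slot that it has just used. Algorithm~\ref{alg:round} was therefore carried out there with fresh ideal coins, and produced a mask of value $m$. The main string has value $g'mg''$, where $g'$ and $g''$ are the products of its contents before and after this mask. No main string reads the bit strings of the round before the insertion. So the elements $m$ of these lanes are independent and uniform given all the pairs $(g',g'')$, and the same is true of the values. The first part of Lemma~\ref{lem:scramble} now gives the claim.

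The remainder of the run is a function of these registers, the fixed spins and fresh coins. Its law does not depend on the initial configuration. $\square$

\medskip
\noindent{\it Proof of Theorem~\ref{thm:finite}.}
Take $h_0$ so large that the constructions of Sections~\ref{sec:round} and~\ref{sec:majority} are valid for $h\geq h_0$, with $1/h\leq\delta_0$ and $b\geq N_0$. Since $b\leq22(4\log_2h+1)$, there is $C_0\geq2/\log2$ such that $4b+1\leq C_0\log h$ for all $h\geq h_0$. Treating the cases $|\Lambda|<h$ and $|\Lambda|\geq h$ separately, Lemma~\ref{lem:forget} gives {\bf (H1')} and the assertions about $P$ in (ii).

Let $\eps\in[1/h,1/2]$. Let $x^g$ be the configuration in which the first register of every main string holds $g$, and every other register and coin entry is the identity of its group. Follow one run of $\hat P_\eps$ from $x^g$, in one slab. Number its epochs $j=1,2,\dots$, the first being possibly incomplete. A round that is under way at time $0$, or whose first step reads the initial coins, has all its bits $\mathbf{1}\{m=g'\}$ equal to zero. Its mask has value $1$.

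Say that there is a fault at $(j,a)$ if some other round of lane $a$ in epoch $j$ produces an active mask. Faults depend on disjoint sets of error bits, so they are independent. By \eqref{eq:active} each has probability at most $h\cdot h^{-2}\leq\delta_0$. Let $\eta$ be the process of Theorem~\ref{thm:toom} with these faults. We claim that if $\eta_j(a)=0$, then the main string of lane $a$ has value $g$ throughout epoch $j$. Indeed, there is then no fault at $(j,a)$, so by {\bf (A3)} the value is constant during the epoch. For $j=1$ it starts at $g$. For $j>1$, at least two of the three arguments of ${\rm Maj}$ equal $g$ by induction, so it again starts at $g$.

Fix a main string in slice $0$, and let $A_g$ be the event that its value is $g$. This event depends on finitely many spins. Apply the claim to the run that reaches slice $0$ at time $t$. Theorem~\ref{thm:toom} gives
\begin{equation}
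\label{eq:memory}
\delta_{x^g}\hat P_\eps^t(A_g)\geq7/8
\end{equation}
for all $t$ on $\Z^4$. Limit points of time averages yield invariant distributions $\mu_g$ with $\mu_g(A_g)\geq7/8$. The events $A_g$ are disjoint, so these distributions are distinct. This proves (i).

On the torus the lanes of a slab form $(\Z/N\Z)^2$ with $N=L/(2h)\geq b\geq N_0$. A run of $t$ steps meets at most $t$ epochs. So \eqref{eq:memory} holds for $t\leq e^{c_1L/(2h)}$. For $g'\neq g$ we then have $\delta_{x^{g'}}\hat P_\eps^t(A_g)\leq1/8$, which proves (ii) with $c=c_1/2$.

For (iii), use one slab for each integer $h\geq h_0$, placed in disjoint ranges of the last coordinate, and leave all other registers unused. A slab reads only its own registers and coins, so the slabs evolve independently. Each satisfies {\bf (H1')} with the same $C_0$, and hence so does the whole sampler. Given $\eps\in(0,1/2]$, apply \eqref{eq:memory} to a slab with $h\geq1/\eps$ and conclude as in (i). $\square$

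\medskip
\noindent{\it Proof of Corollary~\ref{cor:ti}.}
Take the sampler of Theorem~\ref{thm:finite}(i) with $h\geq1/\eps$. Run its $\Pi_h^4$ translates side by side, each with its own registers and uniform coin entries, but with one common error bit at each site. At site $v$, store the translate by $w$ in the position labelled $v-w$ modulo $\Pi_h$. The rule is then the same at every site, and {\bf (H2)} holds with the same $\eps$.

In the ideal sampler the error bits are deterministic given the initial configuration, so the translates evolve independently. Each has forgotten its start in $\Lambda$ by time $C_0\log(2|\Lambda|)$, which gives {\bf (H1)} with $C=2$ and $\rho=e^{-1/C_0}$. In the noisy sampler each translate evolves as in Theorem~\ref{thm:finite}(i), so \eqref{eq:memory} again gives distinct invariant distributions. $\square$

\end{document}
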